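\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\Par}{\mathsf{Par}}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\bin}{bin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\textbf{Tight Logarithmic Sample Complexity in Proof Length\\ for Flat Top-$k$ Theorem Provers}}
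\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned theorem prover ranks tactics at each proof state and searches over the best $k$.
How many teacher proofs does it need when the proofs are long?
The existing guarantee for flat provers is polynomial in the average proof length $L$, whereas recent work on chain-of-thought learning shows that length costs nothing when $k=1$.
We show that for every $k\ge2$ the cost is exactly logarithmic.
If the teacher class has list dimension $d$ at list size two and there are at most $k^2$ candidate tactics per state, the minimax number of proofs needed for failure probability $\eps$ is
$\Theta\bigl(\frac d\eps\bigl(1+\frac{\log(L/\eps)}{\log k}\bigr)\bigr)$.
The lower bound holds already for deterministic teachers, three tactics, and top-$2$ search.
It is built from the nonlocal boxes of Popescu and Rohrlich.
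The upper bound ranks tactics by counting shattered sets on a second sample of proofs, and it extends to noisy teachers.
As a consequence, at fixed list dimension, flattening proof DAGs of size $D$ costs a number of samples at most linear in $D$, and this cost is attained.
\end{abstract}

\section{Introduction}

A prover with access to a verifier need not commit to one tactic.
It can keep a shortlist of $k$ tactics at each state and let search decide among them.
\citet{sonoda2026} analyze such provers when they are trained by imitation.
For a \emph{flat} student, whose shortlist depends only on the current proof state, they obtain a sufficient sample size that is polynomial in the average proof length $L$.
The polynomial arises from a union bound over proof steps, and they do not claim that it is necessary.

For $k=1$ the union bound is now known to be wasteful.
Learning to reproduce an entire deterministic trace is statistically no harder than learning a single step \citep{hmm2026,li2026,altabaa2026}.
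Since search makes each step easier, one may expect it to inherit this property.
We therefore ask:
\emph{if the teacher's next action is easy to place in a shortlist, does the length of the proof still matter?}

It does, and we determine by how much.
Let $d$ be the list dimension of the teacher class, which measures the difficulty of shortlisting one action.
For $k\ge 2$, the minimax number of training proofs for failure probability $\eps$ is
\begin{equation}\label{eq:rate}
\Theta\!\left(\frac d\eps\,\Gamma\right),
\qquad
\Gamma:=1+\frac{\log(L/\eps)}{\log k}.
\end{equation}
In particular, a wider search removes the worst-case dependence on length only when $k$ is a power of $L$.

The source of the logarithm is as follows.
Search lets the student pass a binary choice without learning it, but at later states a flat student no longer knows which branch it took.
Our teacher makes $O(n)$ such choices and then visits $3^{n-1}$ states, each of which admits one of three tactics.
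Any two of these states are so tightly related that the one-step problem has dimension one.
Nevertheless, for each of $n$ theorems, one state on its proof is left completely undetermined by the proofs of all the others.
The identity of that state depends on the training data, and the proof is long enough to visit every possibility.

\paragraph{Contributions.}
\begin{itemize}
\item We give a flat learner that attains \eqref{eq:rate} for every teacher class of finite list dimension. It needs only a bound on the \emph{average} length, and it tolerates the intrinsic top-$k$ loss of a stochastic teacher at the cost of one more logarithm in $1/\eps$ (Theorems~\ref{thm:upper} and~\ref{thm:noise}).
\item We prove a lower bound for all flat learners that matches in $d$, $L$, $\eps$, and $k$ simultaneously (Theorems~\ref{thm:lower} and~\ref{thm:minimax}). Length-free learning thus fails when one passes from single predictions to lists of two.
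\item We determine the worst-case cost of flattening a proof DAG at fixed list dimension, and we show that a bounded context window does not avoid the logarithm (Corollary~\ref{cor:dag} and Proposition~\ref{prop:window}).
\end{itemize}

\paragraph{Relation to prior work.}
We use the proof-search model of \citet{sonoda2026}, with a distribution-free dimension in place of their geometric and margin conditions.
The optimal theory of one-step list learning \citep{pabbaraju2026} gives the lower bound $\Omega(d/\eps)$ and, through a union bound over steps, an upper bound linear in $L$.
We know of no earlier lower bound in this setting that grows with $L$.
Appendix~\ref{app:related} discusses related results and credits the techniques that we build on.

\paragraph{Notational Convention.}
We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm.
A subscript in $O_r$ or $\Theta_r$ indicates that the constants may depend on $r$. All other hidden constants are absolute.

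\section{Theorem Proving and Top-\texorpdfstring{$k$}{k} Search}
\label{sec:model}

\paragraph{Verifier MDP.}
Let $\calS$ be a countable set of proof states, each with a finite set $\calA(s)$ of candidate actions.
A verifier consists of a deterministic transition map $F$ and a set $G$ of solved states.
A successful trace is a sequence
\[
Z=((s_1,a_1),\dots,(s_\ell,a_\ell)),
\qquad a_t\in\calA(s_t),\quad s_{t+1}=F(s_t,a_t),\quad F(s_\ell,a_\ell)\in G.
\]
A teacher, conditioned on success, induces a law $P$ on successful traces.
The theorem distribution is the law of $s_1$.

\paragraph{Flat students and provability.}
A \emph{shortlist map} assigns a set $h(s)\subseteq\calA(s)$ to each state.
It \emph{covers} $Z$ if $a_t\in h(s_t)$ for all $t$, and we put
\[
\miss(h):=\PP_{Z\sim P}(h\text{ does not cover }Z).
\]
A \emph{flat top-$k$ student} is a shortlist map $\pi$ with $|\pi(s)|\le k$ for all $s$, such as the top-$k$ set of a Markov policy.
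Its statistical provability $\SP(\pi)$ is the probability that search over the listed actions proves a random theorem.

\paragraph{Tasks and sample complexity.}
An \emph{instance} is a verifier together with a trace law $P$.
A \emph{task} consists of $\calS$, the candidate sets, a class $H$ of shortlist maps, and a set of instances.
A learner knows the task, receives independent traces from an unknown instance, and returns a flat top-$k$ student.
It may be randomized, and its output need not lie in $H$.
The \emph{sample complexity} of the task is the least number of traces for which some learner has $\EE[1-\SP(\pi)]\le\eps$ on every instance.

Training is offline, so the verifier is consulted only by the test-time search.
Some such restriction is needed in any statistical lower bound, because a learner that can run the verifier without limit needs no data.

\paragraph{Proof DAGs.}
We keep only the unfolding semantics of the high-level layer of \citet{sonoda2026}.
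A proof DAG is a finite list of blocks, with the root first.
Each block is a word made of tactics and calls to later blocks.
The \emph{size} of the DAG is the total number of symbols.
Unfolding replaces each call by a copy of the unfolded block, and the DAG is accepted if the unfolded root is a verified proof.

\section{Common Assumptions}
\label{sec:assumptions}

\paragraph{Quantities.}
The class $H$ describes the possible teachers.
A deterministic teacher is a map with singleton values.
A stochastic teacher can be represented by its support or by its most probable actions.

\begin{definition}[List dimension]
An \emph{$r$-box} is a finite sequence $((s_1,\Lambda_1),\dots,(s_j,\Lambda_j))$ with $\Lambda_i\subseteq\calA(s_i)$ and $|\Lambda_i|=r+1$. States may repeat.
A class $V$ \emph{shatters} the box if, for every $(a_1,\dots,a_j)\in\Lambda_1\times\dots\times\Lambda_j$, some $h\in V$ has $a_i\in h(s_i)$ for all $i$.
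In particular, $V$ shatters the empty box exactly when $V\neq\emptyset$.
Let $\dim_r(V)$ be the largest length of an $r$-box shattered by $V$.
\end{definition}

For deterministic teachers, $\dim_r$ is the $r$-Natarajan dimension.
Over a finite action set, it is finite exactly when a single action can be PAC learned with lists of size $r$ \citep{charikar2023}.
It does not increase with $r$, and it makes no reference to proof length.

\begin{assumption}[Local learnability]\label{ass:dim}
Every state has at most $m$ candidates, and $\dim_r(H)\le d$ for some integers $d\ge1$ and $1\le r\le k$.
\end{assumption}

\begin{assumption}[Average length and search completeness]\label{ass:search}
In every instance, $\EE_P[\ell]\le L$.
The search tries every sequence of listed actions, up to a horizon that accommodates the teacher's proofs.
Consequently $1-\SP(\pi)\le\miss(\pi)$.
\end{assumption}

\begin{assumption}[Realizable shortlists]\label{ass:real}
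In every instance, some $h\in H$ has $\miss(h)=0$.
\end{assumption}

Theorem~\ref{thm:noise} relaxes the last assumption.

\section{Setting 1: Arbitrary Teacher and Flat Student}
\label{sec:upper}

\paragraph{Data Generation.}
The learner receives $2N$ independent traces from $P$.
It uses $Z_1,\dots,Z_N$ to eliminate teachers and keeps the others as a reference sample $U=(Z'_1,\dots,Z'_N)$.

\paragraph{Learning Protocol.}
A \emph{box on $U$} is a set of positions in the traces of $U$, with a set of $r+1$ candidates for the state at each chosen position.
For $V\subseteq H$, define
\[
\Phi(V):=\#\{\text{boxes on $U$ shattered by }V\},
\qquad
V[s,a]:=\{h\in V:a\in h(s)\}.
\]
Let $V_t$ consist of the maps in $H$ that cover $Z_1,\dots,Z_t$, with $V_0=H$.
Let $\pi_t(s)$ be the $k$ actions with the largest scores $\Phi(V_{t-1}[s,a])$, with ties broken by a fixed order. If $|\calA(s)|\le k$, all actions are listed.
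The learner returns $\hat\pi=\pi_\tau$ for a uniformly random $\tau\in[N]$.

\paragraph{Test-Time Search.}
The prover runs top-$k$ search with $\hat\pi$.
The score of an action depends only on the training data and the current state, so $\hat\pi$ is flat.

\begin{theorem}[Setting 1 success guarantee]\label{thm:upper}
Under Assumptions~\ref{ass:dim}--\ref{ass:real}, put $b=\binom m{r+1}$ and $\kappa=\log\frac{2k+2}{2r+1}$. Then
\[
\EE[1-\SP(\hat\pi)]\le\EE[\miss(\hat\pi)]
\le\frac dN\left(3+\frac{1+\log(1+NLb/d)}{\kappa}\right).
\]
In particular, if $k\ge2$, $m\le k^2$, $L\ge2$, and $\eps\le1/2$, then $O_r(d\,\Gamma/\eps)$ traces give $\EE[\miss(\hat\pi)]\le\eps$.
\end{theorem}

The proof shows that a missed action usually shrinks $\Phi$ by the factor $e^{\kappa}$.
The exceptional event is controlled for all steps of a trace at once.
Length then enters only through the initial value of $\log\Phi$.

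\begin{theorem}[Setting 1 with intrinsic top-$k$ loss]\label{thm:noise}
Let $k\ge2$, $m\le k^2$, $L\ge2$, and $\eps,\alpha\in(0,1/2]$.
Suppose that Assumptions~\ref{ass:dim} and~\ref{ass:search} hold and that some $h\in H$ has $\miss(h)\le\eps/2$.
There is a learner that uses
\[
O_r\!\left(\frac d\eps\,\Gamma\,\log\frac1{\eps\alpha}\right)
\]
traces and returns a flat top-$k$ student with $\SP\ge1-\eps$ with probability at least $1-\alpha$.
\end{theorem}

To compare this with \citet{sonoda2026}, let $\eta$ be the occurrence-weighted probability that the teacher acts outside its own top-$r$ set, and suppose that $H$ contains the map $h$ listing that set.
A union bound gives $\miss(h)\le L\eta$.
For $r=k$, their condition $L\eta\le\eps/2$ therefore implies ours.

\section{Setting 2: Deterministic Teachers That Force the Logarithm}
\label{sec:lower}

We now construct a task on which no flat learner does better.
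Fix a prime $m\ge3$ and an integer $n\ge1$.
The candidate set at every state is the field $\FF=\FF_m$.

\paragraph{Hidden parameters.}
For $i\in[n]$, let $W_i=\FF^{[n]\setminus\{i\}}$.
A parameter $\theta$ assigns to each $i$ a point $(x_i,y_i)\in\FF\times W_i$, subject to
\begin{equation}\label{eq:box}
y_{ij}+y_{ji}=x_ix_j\qquad(i\ne j).
\end{equation}
Let $\Par$ be the set of these parameters.
Equation~\eqref{eq:box} is the input--output relation of a Popescu--Rohrlich box, one for each pair $i,j$.

\paragraph{States and transitions.}
Put $\beta=n\lceil\log_2m\rceil$, and fix injective encodings $\bin:\FF\times W_i\to\{0,1\}^\beta$.
Order each $W_i$ with $0$ first, and write $v^+$ for the successor of $v$.
The following successor map $F_0$ is known to the learner.
\begin{itemize}
\item A \emph{spelling state} $(i,z)$ holds a binary word $z$ of length less than $\beta$.
Actions $0$ and $1$ append a bit.
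When the word is completed to $\bin(x,y)$, the next state is $(i,0,y)$.
\item A \emph{check state} $(i,v,u)$, with $v,u\in W_i$, represents the line $\{(c,u+cv):c\in\FF\}$.
Action $c$ selects the point $(c,u+cv)$ and moves to the line of direction $v^+$ through it, that is, to $(i,v^+,u+cv-cv^+)$.
If $v$ is the last direction, it moves to the solved state.
\item A \emph{trivial state} is solved by action $0$.
\end{itemize}
All other moves lead to an absorbing dead state.

\paragraph{Teachers and verifiers.}
At $(i,z)$, the teacher $h_\theta$ plays the next bit of $\bin(x_i,y_i)$ if $z$ is a prefix of that word.
At $(i,v,u)$, it plays $x_i$ if $y_i=u+x_iv$.
In every other case it plays $0$.
The verifier of $\theta$ follows $F_0$ on the action $h_\theta(s)$ and sends every other action to the dead state.

Problem $i$ starts at $(i,z)$ with $z$ empty, and it has exactly one proof.
That proof spells the point $(x_i,y_i)$ and then plays $x_i$ at the state $(i,v,y_i-x_iv)$ for every $v\in W_i$.
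Its length is
\[
\ell_n=\beta+m^{n-1}\le2m^n .
\]

\paragraph{Data Generation.}
Take $d$ copies of the spelling and check states, each with its own parameter.
This gives a class $H$ of deterministic teachers indexed by $\Par^d$, and $dn$ nontrivial problems.
For $\rho\in(0,1]$, a random theorem is uniform among these problems with probability $\rho$ and is the trivial state otherwise.
The average proof length is at most $1+\rho\ell_n$.

\begin{theorem}[Setting 2 lower bound]\label{thm:lower}
The class $H$ has $\dim_2(H)\le d$, and its $2$-DS dimension is also at most $d$.
If $k<m$, then for every flat top-$k$ learner that uses $N$ traces there is an instance on which
\[
\EE[1-\SP(\pi)]\ge\Bigl(1-\frac km\Bigr)\,\rho\,\Bigl(1-\frac{\rho N}{dn}\Bigr).
\]
\end{theorem}

The $2$-DS dimension, recalled in Appendix~\ref{app:lower}, governs one-step learning.
At dimension $d$, a list of two actions with error $\eps$ can be learned with probability $1-\alpha$ from $O((d+\log(1/\alpha))/\eps)$ labeled states, under any state distribution \citep{pabbaraju2026}.
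For example, take $m=3$, $k=2$, and $d=\rho=1$.
The one-step sample complexity is then independent of $n$.
Yet the proofs have length $3^{n-1}+2n$, and after $n/2$ of them every flat student still fails with probability at least $1/6$ on some instance.

Let $N^\star_r(d,L,k,\eps)$ be the supremum of the sample complexity over all tasks that satisfy Assumptions~\ref{ass:dim}--\ref{ass:real} with at most $k^2$ candidates per state.

\begin{theorem}[Minimax trace count]\label{thm:minimax}
For all $k\ge r\ge2$, $d\ge1$, $L\ge2$, and $\eps\in(0,1/6]$,
\[
N^\star_r(d,L,k,\eps)=\Theta_r\!\left(\frac d\eps\left(1+\frac{\log(L/\eps)}{\log k}\right)\right).
\]
If every proof is required to have length at most $L$, the lower bound holds with $\log L$ in place of $\log(L/\eps)$.
It is then still tight for $\eps\ge1/L$.
\end{theorem}

The restriction $r\ge2$ is essential.
With a known successor map such as $F_0$, a deterministic Markov teacher is a next-token generator in the sense of \citet{joshi2025}.
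If $\dim_1(H)\le d$, the learner of \citet{altabaa2026} needs $O(d\log m/\eps)$ traces at constant confidence, whatever their length.
It outputs a vote among members of $H$, which is a flat top-$1$ student.

\section{Setting 3: Same Proofs, Students with Memory}
\label{sec:memory}

\paragraph{Data Generation.}
We now suppose that each teacher proof is the unfolding of a DAG of size at most $D$.
Only the unfolded traces are observed.

\paragraph{Test-Time Search.}
The flat student searches as before.
A \emph{hierarchical} student writes a DAG one symbol at a time, listing at most $k$ options for each symbol.
Its list may depend on the theorem and on the part of the DAG already written.
The search submits each completed DAG to the verifier.

\begin{corollary}[The cost of flattening]\label{cor:dag}
Let $k\ge r\ge2$, $D\ge4\lceil\log_2(3k)\rceil$, and $2^{-D}\le\eps\le1/6$.
Consider the tasks that satisfy Assumptions~\ref{ass:dim}--\ref{ass:real} with $m\le k^2$ and whose proofs unfold from DAGs of size at most $D$.
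Their worst-case flat sample complexity is
\[
\Theta_r\!\left(\frac{dD}{\eps\log k}\right).
\]
The lower bound is attained on a task where a hierarchical student proves every theorem without training data.
\end{corollary}

Thus unfolding may lengthen proofs exponentially in $D$, but length alone raises the optimal sample size only linearly in $D$.
For fixed $k$, $m$, and $\eps$, a flat sample complexity exponential in $D$ requires a flat list dimension exponential in $D$.
This is consistent with the separation of \citet{sonoda2026}, which compares two sufficient sample sizes under other assumptions.

The hierarchical student succeeds because it stores a choice and reuses it.
Access to recent history is not a substitute.

\begin{proposition}[Bounded context windows]\label{prop:window}
Let $k\ge2$, $w\ge0$, $L\ge w+1$, and $\eps\in(0,1/6]$.
Allow the student's list to depend also on the theorem, the time step, and the last $w$ state--action pairs.
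There is a task with deterministic teachers, $\dim_2(H)\le d$, $m\le k^2$, and proofs of length at most $L$ on which every learner needs
\[
\Omega\!\left(\frac d\eps\left(1+\frac{\log(L/(w+1))}{\log k}\right)\right)
\]
traces.
\end{proposition}

\section{Discussion and Conclusion}

We asked whether proof length matters once single steps are easy to shortlist.
For flat provers it matters logarithmically, and the dependence appears as soon as a step requires a list of two.
Search frees the student from learning some of the teacher's choices, but a student without memory can be charged for those choices later in the proof.

The results have three limitations.
First, they are statistical: the learner of Setting~1 need not be efficient, and we do not analyze maximum likelihood.
Second, the lower bound concerns offline learning with a fixed cutoff $k$. It does not apply to a search that may widen to all candidates at selected states.
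Third, Proposition~\ref{prop:window} weakens as the window approaches the whole proof.
We do not know whether a top-$k$ student that sees its entire history can always learn at a rate independent of length.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2021)]{alon2021}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem[Altabaa et~al.(2026)]{altabaa2026}
A.~Altabaa, J.~Lafferty, and O.~Montasser.
Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597, 2026.

\bibitem[Buhrman and Massar(2005)]{buhrman2005}
H.~Buhrman and S.~Massar.
Causality and Tsirelson's bounds. \emph{Physical Review A}, 72, 2005.

\bibitem[Chakraborty and Ma(2026)]{chakraborty2026}
C.~Chakraborty and C.~Ma.
The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291, 2026.

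\bibitem[Charikar and Pabbaraju(2023)]{charikar2023}
M.~Charikar and C.~Pabbaraju.
A characterization of list learnability. In \emph{STOC}, 2023.

\bibitem[Clauser et~al.(1969)]{chsh1969}
J.~F. Clauser, M.~A. Horne, A.~Shimony, and R.~A. Holt.
Proposed experiment to test local hidden-variable theories. \emph{Physical Review Letters}, 23, 1969.

\bibitem[Ehrenfeucht et~al.(1989)]{ehkv1989}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant.
A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82, 1989.

\bibitem[Foster et~al.(2024)]{foster2024}
D.~J. Foster, A.~Block, and D.~Misra.
Is behavior cloning all you need? Understanding horizon in imitation learning. In \emph{NeurIPS}, 2024.

\bibitem[Goel et~al.(2023)]{goel2023}
S.~Goel, S.~Hanneke, S.~Moran, and A.~Shetty.
Adversarial resilience in sequential prediction via abstention. In \emph{NeurIPS}, 2023.

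\bibitem[Hanneke(2012)]{hanneke2012}
S.~Hanneke.
Activized learning: Transforming passive to active with improved label complexity. \emph{JMLR}, 13, 2012.

\bibitem[Hanneke et~al.(2024)]{hmw2024}
S.~Hanneke, S.~Moran, and T.~Waknine.
List sample compression and uniform convergence. In \emph{COLT}, 2024.

\bibitem[Hanneke et~al.(2026)]{hmm2026}
S.~Hanneke, I.~Mehalel, and S.~Moran.
Sample complexity of autoregressive reasoning: Chain-of-thought vs.\ end-to-end. arXiv:2604.12013, 2026.

\bibitem[Hopkins et~al.(2022)]{hopkins2022}
M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan.
Realizable learning is all you need. In \emph{COLT}, 2022.

\bibitem[Joshi et~al.(2025)]{joshi2025}
N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz, and N.~Srebro.
A theory of learning with autoregressive chain of thought. In \emph{COLT}, 2025.

\bibitem[Li(2026)]{li2026}
Z.~Li.
The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.

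\bibitem[Moran et~al.(2023)]{moran2023}
S.~Moran, O.~Sharon, I.~Tsubari, and S.~Yosebashvili.
List online classification. In \emph{COLT}, 2023.

\bibitem[Pabbaraju(2026)]{pabbaraju2026}
C.~Pabbaraju.
The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

\bibitem[Popescu and Rohrlich(1994)]{pr1994}
S.~Popescu and D.~Rohrlich.
Quantum nonlocality as an axiom. \emph{Foundations of Physics}, 24, 1994.

\bibitem[Sabato and Tishby(2012)]{sabato2012}
S.~Sabato and N.~Tishby.
Multi-instance learning with any hypothesis class. \emph{JMLR}, 13, 2012.

\bibitem[Sonoda et~al.(2026)]{sonoda2026}
S.~Sonoda, S.~Akiyama, and Y.~Uezato.
Exponential sample complexity separation between flat and hierarchical agentic theorem provers. arXiv:2602.10512, 2026.

\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Length dependence in imitation.}
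\citet{foster2024} give horizon-free imitation guarantees in terms of the logarithm of the size of the policy class.
In terms of dimension, \citet{joshi2025} obtain a bound logarithmic in the trace length.
\citet{hmm2026} remove the logarithm, \citet{li2026} obtains the optimal rate, and \citet{altabaa2026} attain it for binary alphabets by bagging.
These dimension bounds concern learners that predict one token per step.
Logarithmic lower bounds are known for a particular proper learner \citep{li2026} and for multi-instance learning, where individual labels are hidden \citep{sabato2012}.
Theorem~\ref{thm:lower} applies to every flat learner and reveals every action.

\paragraph{List learning.}
\citet{charikar2023} characterize one-step list learnability, and \citet{pabbaraju2026} determines its optimal rate.
\citet{hmw2024} show that classes on three labels can be learnable with lists of two and yet have no bounded compression scheme.
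This blocks the compression route to length-free bounds, but it does not by itself give a lower bound for learning traces.
In the other direction, compressing $NL$ decisions to $O(d\log(NL))$ of them and naming each retained decision would give a squared logarithm, which Theorem~\ref{thm:upper} avoids.
A gain by a factor $\log k$ from lists is familiar from online learning \citep{moran2023}. It also appears when a learner may submit $k$ complete responses \citep{chakraborty2026}.

\paragraph{Origins of the techniques.}
Choosing the label that preserves the most shattered sets is the disambiguation method of \citet{alon2021}.
Measuring shattered sets against the data distribution goes back to \citet{hanneke2012}; see also \citet{goel2023}.
Our analysis adds an exchangeability argument over whole traces.
Theorem~\ref{thm:noise} follows the enumerate-and-validate reduction of \citet{hopkins2022}, and the rare theorems of Setting~2 follow \citet{ehkv1989}.

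Relation~\eqref{eq:box} is due to \citet{pr1994}, and its version over larger fields appears in \citet{buhrman2005}.
We use two of its properties.
No pair of local strategies satisfies it on all inputs \citep{chsh1969}, which keeps the dimension small.
It carries no signal between the two parties, which keeps an unseen proof unpredictable.

\section{Proofs for the Main Theorems}
\label{app:proofs}

\subsection{Counting shattered boxes}

For $V\subseteq H$ and a further trace $Z$, let $\Psi(V,Z)$ be the number of boxes on $(Z,Z'_1,\dots,Z'_N)$ that are shattered by $V$ and use at least one position of $Z$.

\begin{lemma}[Total score]\label{lem:score}
For every state $s$ that occurs in $Z$,
\[
\sum_{a\in\calA(s)}\Phi(V[s,a])\le r\,\Phi(V)+\Psi(V,Z).
\]
\end{lemma}

\begin{proof}
Fix a position of $Z$ with state $s$.
For a box $B$ on $U$, let $A_B$ be the set of actions $a\in\calA(s)$ for which $V[s,a]$ shatters $B$.
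This set is empty unless $V$ shatters $B$.
Hence the left side equals $\sum_B|A_B|$, summed over the $\Phi(V)$ boxes that $V$ shatters.

Every integer $j\ge0$ satisfies $j\le r+\binom j{r+1}$.
For each $\Lambda\subseteq A_B$ of size $r+1$, adjoin the fixed position to $B$ with the list $\Lambda$.
The resulting box is shattered by $V$, because for each $a\in\Lambda$ every selection from $B$ is realized within $V[s,a]$.
Different pairs $(B,\Lambda)$ give different boxes.
Therefore $\sum_B\binom{|A_B|}{r+1}\le\Psi(V,Z)$, and the claim follows.
\end{proof}

\begin{lemma}[A new trace adds few boxes]\label{lem:exchange}
Fix a nonempty $V\subseteq H$, and let $Z,Z'_1,\dots,Z'_N$ be independent with law $P$. Then
\[
\PP\bigl(\Psi(V,Z)>\Phi(V)/2\bigr)\le\frac{3d}{N+1}.
\]
\end{lemma}

\begin{proof}
Write $Z'_0=Z$.
Let $\calB$ be the set of boxes on $(Z'_0,\dots,Z'_N)$ shattered by $V$, and let $\Psi_j$ count those that use a position of $Z'_j$.
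Each member of $\calB$ has at most $d$ positions, so $\sum_j\Psi_j\le d|\calB|$.
Hence at most $3d$ indices satisfy $\Psi_j>|\calB|/3$.
By exchangeability, index $0$ is among them with probability at most $3d/(N+1)$.
Finally, $|\calB|=\Phi(V)+\Psi_0$, so $\Psi_0>|\calB|/3$ is equivalent to $\Psi_0>\Phi(V)/2$.
\end{proof}

\subsection{Setting 1: upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Assumption~\ref{ass:real}, every $V_t$ is nonempty almost surely. Thus
\[
\Phi(V_0)\ge\Phi(V_1)\ge\dots\ge\Phi(V_N)\ge1.
\]
Call round $t$ \emph{regular} if $\Psi(V_{t-1},Z_t)\le\Phi(V_{t-1})/2$.
The class $V_{t-1}$ is independent of $(Z_t,U)$.
By Lemma~\ref{lem:exchange}, the expected number of irregular rounds is at most $3d$.

Suppose that round $t$ is regular and that $\pi_t$ does not cover $Z_t$.
Then $Z_t$ contains a pair $(s,a)$ with $a\notin\pi_t(s)$, so $k$ other actions have scores at least as large as that of $a$.
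Since $V_t\subseteq V_{t-1}[s,a]$, Lemma~\ref{lem:score} gives
\[
(k+1)\,\Phi(V_t)\le(k+1)\,\Phi(V_{t-1}[s,a])\le\bigl(r+\tfrac12\bigr)\Phi(V_{t-1}).
\]
So $\log\Phi$ drops by at least $\kappa$ in this round.
There can be at most $\kappa^{-1}\log\Phi(H)$ such rounds.

Let $|U|$ be the number of positions in $U$, and put $\lambda=d/(d+b|U|)\le1$. Then
\[
\Phi(H)\le\sum_{j=0}^d\frac{(b|U|)^j}{j!}
\le\lambda^{-d}e^{\lambda b|U|}
\le e^d\Bigl(1+\frac{b|U|}d\Bigr)^d .
\]
As $\EE|U|\le NL$, Jensen's inequality gives $\EE\log\Phi(H)\le d\,(1+\log(1+NLb/d))$.
The student $\pi_t$ is independent of $Z_t$, and so
\[
\EE[\miss(\hat\pi)]
=\frac1N\sum_{t=1}^N\PP(\pi_t\text{ does not cover }Z_t)
\le\frac{3d+\kappa^{-1}\EE\log\Phi(H)}N .
\]
This proves the displayed bound.

Now let $k\ge2$ and $m\le k^2$.
Then $b\le k^{2(r+1)}$, and $\kappa\ge c_r\log k$ for some $c_r>0$.
With $\nu=N/d$, the bound is at most
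\[
\frac{C_r}\nu\left(1+\frac{\log(1+\nu L)}{\log k}\right),
\]
which decreases in $\nu$.
Take $\nu=A\Gamma/\eps$ with $A\ge1$.
Then $\log(1+\nu L)\le\log(2A)+\Gamma+\log(L/\eps)$, so the bracket is at most $(3+2\log(2A))\Gamma$.
The bound is therefore at most $C_r\eps\,(3+2\log(2A))/A$.
This is at most $\eps$ once $A$ is large enough in terms of $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Call a trace \emph{clean} if $h$ covers it, and let $P'$ be $P$ conditioned on this event.
Then $P'$ satisfies Assumption~\ref{ass:real} and has average length at most $2L$.
By Theorem~\ref{thm:upper}, there is an even $N_0=O_r(d\,\Gamma/\eps)$ with $N_0\ge1/\eps$ such that $N_0$ traces from $P'$ give expected miss probability at most $\eps/32$ under $P'$.

Put $j=\lceil4\eps N_0\rceil$ and draw a batch of $N_0+j$ traces from $P$.
Run the learner of Setting~1 on every subsequence of length $N_0$.
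Its output is defined even when the subsequence is not realizable.

Regard the batch as the start of an infinite independent sequence.
The number of unclean traces before the $N_0$th clean trace has mean at most $\eps N_0$.
By Markov's inequality, the first $N_0$ clean traces lie in the batch with probability at least $3/4$.
These traces are independent with law $P'$.
Again by Markov's inequality, the student trained on them has miss probability at most $\eps/8$ under $P'$ with probability at least $3/4$.
Thus, with probability at least $1/2$, the batch produces a candidate whose miss probability under $P$ is at most $\eps/2+\eps/8=5\eps/8$.

Repeat with $R=\lceil\log_2(2/\alpha)\rceil$ independent batches.
A candidate of this quality then exists with probability at least $1-\alpha/2$.
Since $4\eps N_0\le j\le5\eps N_0$, the number $K$ of candidates satisfies
\[
\log K\le\log R+j\log\frac{e(N_0+j)}j=\log R+O\bigl(\eps N_0\log(1/\eps)\bigr).
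\]
Draw $C\eps^{-1}\log(2K/\alpha)$ fresh traces and return a candidate that misses the fewest.
For a large absolute constant $C$, multiplicative Chernoff bounds give the following with probability at least $1-\alpha/2$.
Every candidate with $\miss\le5\eps/8$ misses less than a $3\eps/4$ fraction of the fresh traces, and every candidate with $\miss>\eps$ misses more than that fraction.
The returned student then has $\miss\le\eps$.
The total number of traces is $O(N_0\log(1/(\eps\alpha)))$.
\end{proof}

\subsection{Setting 2: lower bounds}
\label{app:lower}

Call a nonempty set $Q\subseteq\FF^j$ a \emph{$2$-pseudo-cube} if, for each $q\in Q$ and each coordinate, at least two other members of $Q$ differ from $q$ in that coordinate only.
The $2$-DS dimension of $H$ is the largest $j$ for which the action patterns of $H$ on some $j$ states contain a $2$-pseudo-cube \citep{charikar2023}.
A shattered $2$-box supplies a $2$-pseudo-cube.
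The next lemma therefore bounds both dimensions in Theorem~\ref{thm:lower}.

\begin{lemma}[The one-step problem is small]\label{lem:dim}
On any $d+1$ states, with repetitions allowed, the action patterns of the class $H$ of Setting~2 contain no $2$-pseudo-cube.
\end{lemma}

\begin{proof}
Suppose that they contain one.
Each of its coordinates takes at least three values.
Teachers play only $0$ or $1$ outside check states, so all $d+1$ states are check states.
Two of them, say $(i,v,u)$ and $(j,v',u')$, belong to the same copy.

Fix the remaining coordinates at the values of one member of the pseudo-cube.
This leaves a $2$-pseudo-cube on the two states.
View it as a bipartite graph whose edges are the action pairs $(c,e)$.
All its vertices have degree at least three.
Deleting the action $0$ from both sides leaves a nonempty graph of minimum degree at least two, which must contain a cycle.

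Each remaining edge $(c,e)$ is realized by a parameter $\theta$ with
\[
x_i=c,\qquad y_i=u+cv,\qquad x_j=e,\qquad y_j=u'+ev',
\]
because a teacher plays a nonzero action only when its point lies on the line.
If $i=j$, then $c=e$, so the graph is a matching.
If $i\ne j$, then \eqref{eq:box} reads $u_j+cv_j+u'_i+ev'_i=ce$, or equivalently
\[
(c-v'_i)(e-v_j)=u_j+u'_i+v_jv'_i .
\]
The right side does not depend on the edge.
If it is nonzero, the graph is again a matching.
If it is zero, every left vertex other than $v'_i$ is adjacent only to $v_j$.
In no case is there a cycle, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The dimension bounds follow from Lemma~\ref{lem:dim}.
Draw the parameters uniformly from $\Par^d$, independently of the training and test theorems.
Let $E$ be the event that the test theorem is nontrivial and does not occur in the training sample. Then
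\[
\PP(E)=\rho\Bigl(1-\frac\rho{dn}\Bigr)^N\ge\rho\Bigl(1-\frac{\rho N}{dn}\Bigr).
\]
Condition on the training and test theorems, and suppose that $E$ holds.
Say that the test theorem is problem $i$ of some copy.
Condition also on the learner's randomness, on the parameters of the other copies, and on the points $(x_j,y_j)_{j\ne i}$ of this copy.
The proof of a problem depends only on its own point.
All training traces are therefore fixed, and so is the student $\pi$.

Define $v,u\in W_i$ by
\[
v_j=x_j,\qquad u_j=-y_{ji}\qquad(j\ne i).
\]
These vectors are fixed by the conditioning.
The constraints \eqref{eq:box} that involve $i$ say exactly that $y_i=u+x_iv$.
Each value of $x_i$ thus has exactly one valid completion, and $x_i$ is conditionally uniform on $\FF$.

Whatever the value of $x_i$, the unique proof of problem $i$ visits the state $(i,v,y_i-x_iv)=(i,v,u)$ and plays $x_i$ there.
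The list $\pi(i,v,u)$ is fixed and has at most $k$ elements.
It omits $x_i$ with probability at least $1-k/m$, and the search then fails.
The failure probability averaged over the parameters is therefore at least $(1-k/m)\PP(E)$.
Some instance attains this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound is Theorem~\ref{thm:upper}.
For the lower bound, let $m$ be the least prime with $m\ge3k/2$.
Then $m=3$ for $k=2$, and $m\le3k$ in general by Bertrand's postulate.
Hence $m\le k^2$ and $1-k/m\ge1/3$.
Also $\dim_r(H)\le\dim_2(H)\le d$.

Put $\rho=6\eps$.
If $N<dn/(12\eps)$, Theorem~\ref{thm:lower} gives failure probability greater than $\frac13\cdot6\eps\cdot\frac12=\eps$.
The task of Setting~2 therefore has
\begin{equation}\label{eq:lb}
\text{sample complexity}\ \ge\ \frac{dn}{12\eps}.
\end{equation}

It remains to choose $n$.
Let $n=\lfloor\log_m(L/(24\eps))\rfloor$ if this is at least $1$.
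The average length is then at most $1+12\eps m^n\le1+L/2\le L$.
Otherwise take $n=1$ and start each problem at its only check state.
All proofs then have length one, and the proof of Theorem~\ref{thm:lower} is unaffected.
Since $3\le m\le k^2$, in both cases
\[
n\ge\max\left\{1,\ \frac{\log(L/\eps)}{2\log k}-4\right\}\ge\frac\Gamma{11}.
\]
If every proof must have length at most $L$, use $n=\lfloor\log_m(L/2)\rfloor$, with the same convention when this is less than $1$.
\end{proof}

\subsection{Setting 3: memory}

\begin{proof}[Proof of Corollary~\ref{cor:dag}]
The unfolding of a DAG is no longer than the product of the lengths of its nonempty blocks, which is at most $2^D$.
Theorem~\ref{thm:upper} with $L=2^D$ gives the upper bound, since $\log(1/\eps)\le D$ and $D\ge\log k$.

For the lower bound, choose $m$ and $\rho$ as in the proof of Theorem~\ref{thm:minimax}, and let
\[
n=\left\lfloor\frac D{4\lceil\log_2m\rceil}\right\rfloor\ge1.
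\]
The proof of problem $i$ is the word $\bin(x_i,y_i)$ followed by $m^{n-1}$ copies of $x_i$.
Put $J=\lfloor\log_2m^{n-1}\rfloor\le\beta-2$.
Let block $B_0$ consist of the tactic $x_i$, and let $B_j$ consist of two calls to $B_{j-1}$ for $1\le j\le J$.
Let the root consist of $\bin(x_i,y_i)$ followed by one call to $B_j$ for each $j$ such that $2^j$ occurs in the binary expansion of $m^{n-1}$.
This DAG unfolds to the proof, and its size is at most $\beta+3J+2\le4\beta\le D$.
Inequality~\eqref{eq:lb} now gives the lower bound $\Omega(dD/(\eps\log k))$.

A hierarchical student lists $\{0,1\}$ for each of the first $\beta$ symbols of the root.
If these symbols encode a point $(x,y)$, it completes the DAG above with $x$ in the leaf block.
One branch of its search produces the teacher's DAG.
On the trivial theorem it writes the single tactic $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
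Keep the parameters, the check states, and the teachers' actions at check states.
Replace the transitions so that problem $i$ has one round for each $v\in W_i$, in order.
A round has three phases, and a phase of length zero is skipped.
\begin{enumerate}
\item The teacher plays $0$ at $w$ idle states, which record only $i$, $v$, and a counter.
\item It spells $u=y_i-x_iv$ with $(n-1)\lceil\log_2m\rceil$ bits. These states record only $i$, $v$, and the bits spelled so far in this round.
\item It plays $x_i$ at the check state $(i,v,u)$ and moves to the next round, or to the solved state after the last round.
\end{enumerate}
As before, the teacher plays $0$ at states off its proof, and the verifier rejects all actions other than the teacher's.

Only the actions $0$ and $1$ are used at the new states, so Lemma~\ref{lem:dim} still applies.
When the proof reaches $(i,v,u)$, the theorem, the time step, and the last $w$ state--action pairs are all functions of that state.
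The student's list there is thus fixed under the conditioning in the proof of Theorem~\ref{thm:lower}.
With $m$ and $\rho$ as above, \eqref{eq:lb} holds for these students too.

The length of a proof is at most
\[
m^{n-1}\bigl(w+1+(n-1)\lceil\log_2m\rceil\bigr)\le(w+1)\,m^{2(n-1)}.
\]
Taking $n=1+\lfloor\frac12\log_m(L/(w+1))\rfloor$ completes the proof.
\end{proof}

\end{document}
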